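# Projected Aggregation Methods for Inconsistent Systems: a Bounded Delay Theorem for Equal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ALACCIM algorithm of Scolnik, Echebest, Guardarucci and Vacchino solves least squares problems by alternating projections, one of which is computed incompletely with a fixed tolerance $\gamma$. Its authors proved convergence for matrices of full column rank and $0<\gamma<1$. We compare this algorithm with exact alternating projections, for bounded operators between Hilbert spaces. For any positive weights and $0<\gamma<1$, the distance between the two sequences tends to zero. For equal weights this holds for $0<\gamma<1+2/\|A\|^2$, and this range is exact for every inconsistent matrix system with $\|A\|^2>2$. The main theorem concerns equal weights, this range of $\gamma$, and inconsistent systems having a least squares solution. On each such system the algorithm never falls more than a fixed, explicit number of outer iterations behind exact projections, up to a factor $1+\varepsilon$ in the squared error and a geometric remainder independent of the smallest singular value. The number of inner sweeps per outer iteration is uniformly bounded.

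**Key words.** Projected Aggregation Methods, Incomplete Projections, Inconsistent System, Rate of Convergence.

## 1 Introduction

Discretized problems of tomography lead to large sparse systems

$$Ax=b, \tag{1.1}$$

which measurement and discretization errors usually make inconsistent. Projected aggregation methods suit such problems because a sweep through the equations can be done in parallel. Scolnik, Echebest, Guardarucci and Vacchino [10] adapted their aggregation method ACCIM to the inconsistent case. The resulting algorithm, ALACCIM, alternates between two affine sets and interrupts the projection onto the first when a test with tolerance $\gamma$ is met. Their main result [10, Lemma 3] is convergence to the least squares solution when $A$ has full column rank and $0<\gamma<1$.

The method was later extended to oblique projections [11], rank-deficient matrices [12] and box constraints [13]. For intersecting sets under a regularity condition, local linear rates of inexact alternating projections are known [3, 6]. These bounds approach the exact one as the tolerance tends to zero. In the present setting exact alternating projections form a proximal point method, whose classical inexact versions use summable errors [8], or a relative tolerance together with a correction step [14].

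In this paper we ask how much a *fixed* tolerance costs on an individual problem. The descent inequality of [10] yields a linear rate, but the resulting iteration bound for ill-conditioned matrices is about $2/(1-\gamma)$ times that of exact projections. We show that for equal weights the loss is additive.

Let $x^k$ and $\hat x^k$ be the incomplete and exact iterates from the same $x^0$. Suppose a least squares solution exists, and let $x^*$ be the one nearest to $x^0$. Write $r^k$ and $r^*$ for the residuals of $x^k$ and $x^*$. For equal weights, $0<\gamma<1$, $r^*\ne0$ and $0<\varepsilon\le1$, Theorem 2 gives

$$\|x^{k+\ell}-x^*\|^2\le(1+\varepsilon)\|\hat x^k-x^*\|^2+C\exp\Big(-\frac{\varepsilon(1-\gamma)^2k}{16}\Big),\qquad \ell=\Big\lceil\frac{3}{1-\gamma}\ln\frac{\|r^0\|}{\|r^*\|}\Big\rceil,$$

for all $k\ge 0$, with $C=2(\|x^0-x^*\|^2+\|r^0-r^*\|^2)/(1-\gamma)$. No assumption on rank, dimension or closedness of the range is needed. With other constants the estimate holds for all $0<\gamma<1+2/\|A\|^2$. To our knowledge, neither the comparison nor this threshold was known.

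Several tools are classical. ACCIM is a form of Craig's method [2], which Saunders [9] applied to the augmented system used here. Signs of interpolation remainders are a standard device in Gauss quadrature [4]. Splitting a spectral integral at the smallest Ritz value comes from the regularization theory of conjugate gradients, due to Nemirovskii and presented in [5]. Our bound on the inner sweeps is a Chebyshev estimate; one of the same order, for another stopping test, appears in [15, Proposition 31]. The main new step is Lemma 4, which compares an incomplete step with an exact one simultaneously in a whole scale of norms.

Section 2 collects the properties of ACCIM. Section 3 contains the convergence theory of ALACCIM. Section 4 gives examples on sharpness, followed by conclusions.

## 2 The ACCIM algorithm on the augmented system

Let $A:X\to Y$ be a nonzero bounded linear operator between real Hilbert spaces, and let $b\in Y$. We write

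$$L=\|A\|^2,\qquad H=A^*A,\qquad T=(I+H)^{-1},\qquad M=I+AA^*.$$

Define $B:X\times Y\to Y$ by $B(z,u)=Az-u$. The augmented system $By=b$ is consistent, and $BB^*=M$.

The weights are given by a bounded self-adjoint operator $W$ on $Y$ with $W\ge wI$ for some $w>0$. In [10], $W$ is diagonal.

**Algorithm 1** *(ACCIM)*

- **Initialization:** Given $x\in X$, put $r=Ax-b$ and $y^0=(x,0)$.
- **Iterative Step (one sweep):** Compute $s^j=By^j-b$, and stop if $s^j=0$. Put $d^j=-B^*Ws^j$. Let $\tilde d^j$ be the component of $d^j$ orthogonal to $\tilde d^{j-1}$, with $\tilde d^0=d^0$. Define
$$y^{j+1}=y^j+\frac{\langle Ws^j,s^j\rangle}{\|\tilde d^j\|^2}\,\tilde d^j .$$

**Remark 1** We speak of *equal weights* when $W$ is a multiple of $I$. The iteration is invariant under scaling of $W$, so we then take $W=I$. This includes the choice $w_i=1/m$ in [10] for a matrix with $m$ normalized rows.

### 2.1 Properties of the inner iteration

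Fix an index $j\ge1$ reached by the algorithm, and put

$$s=s^j,\qquad \mathcal S_j=\sum_{i=1}^j\|y^i-y^{i-1}\|^2,\qquad D=\|r\|^2-\mathcal S_j .$$

**Lemma 1** *The space $\mathcal U_j=\operatorname{span}\{(WM)^iWr:0\le i<j\}$ has dimension $j$, and there is $u\in\mathcal U_j$ such that*

*(i) $y^j=(x-A^*u,u)$ and $s=r-Mu\perp\mathcal U_j$;*

*(ii) $\mathcal S_j=\langle Mu,u\rangle=\langle r,u\rangle$, and*

$$D=\|A^*u\|^2+\|r-u\|^2=\langle(I-M^{-1})r,r\rangle+\langle M^{-1}s,s\rangle. \tag{2.1}$$

*Furthermore, if the algorithm does not stop, then $s^j\to0$.*

**Proof.** Put $\bar y=y^0-B^*M^{-1}r$ and $G=B^*WB$. Then $B\bar y=b$ and $d^j=G(\bar y-y^j)$. Let $K_j=B^*\mathcal U_j=\operatorname{span}\{G^id^0:0\le i<j\}$.

We claim that $\tilde d^0,\dots,\tilde d^{j-1}$ form an orthogonal basis of $K_j$ and that $\bar y-y^j\perp K_j$. This is trivial for $j=0$. If it holds for $j$, then $d^j\in K_{j+1}$, and $d^j\perp K_{j-1}$ because $GK_{j-1}\subset K_j$. Hence $\tilde d^j\in K_{j+1}\cap K_j^\perp$. Also $\langle\tilde d^j,\bar y-y^j\rangle=\langle Ws^j,s^j\rangle>0$. Thus $\tilde d^j\neq0$ and $\bar y-y^{j+1}\perp K_{j+1}$, which proves the claim.

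Since $B(\bar y-y^j)=-s$, part (i) follows. Orthogonality of the steps gives $\mathcal S_j=\|B^*u\|^2=\langle Mu,u\rangle$, which equals $\langle r,u\rangle$ by (i). Both expressions on the right of (2.1) expand to $\|r\|^2-2\langle r,u\rangle+\langle Mu,u\rangle=D$.

Finally, $\mathcal S_j\le\|r\|^2$ and $\|y^{j+1}-y^j\|\ge w\|s^j\|/\|B^*W\|$, so $s^j\to0$. □

Let $\mu$ be the spectral measure of $AA^*$ at $r$, so that $\int f\,d\mu=\langle f(AA^*)r,r\rangle$.

**Lemma 2** *Assume equal weights.*

*(i) We have $s=R(AA^*)r$, where*

$$R(\lambda)=\prod_{i=1}^j\frac{\theta_i-\lambda}{1+\theta_i},\qquad 0\le\theta_1<\dots<\theta_j\le L,$$

*and $R$ is $\mu$-orthogonal to all polynomials of degree less than $j$.*

*(ii) $\theta_1/(1+\theta_1)\le D/\|r\|^2$.*

*(iii) If $\sinh\omega=L^{-1/2}$, then*

$$\|s\|^2\le\frac{1+L}{\cosh^2((2j-1)\omega)}\,D\le LD .$$

**Proof.** By Lemma 1, $s=R(AA^*)r$ for a polynomial of degree at most $j$ with $R(-1)=1$ and the stated orthogonality. So $R$ is the $j$th orthogonal polynomial of $\mu$. Its roots are the eigenvalues of the compression of $AA^*$ to $\mathcal U_j$, which are simple and lie in $[0,L]$ (see [4]). This proves (i).

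It follows that $\mathcal S_j=\langle Mu,u\rangle\ge(1+\theta_1)\|u\|^2$. Together with $\mathcal S_j\le\|r\|\|u\|$ this gives $\mathcal S_j\le\|r\|^2/(1+\theta_1)$, which is (ii).

By Lemma 1(i), $E=\langle M^{-1}s,s\rangle$ is the minimum of $\int Q^2(1+\lambda)^{-1}d\mu$ over polynomials $Q$ of degree at most $j$ with $Q(-1)=1$. One such polynomial is

$$Q(\lambda)=-\sqrt\lambda\;\frac{\sin\big((2j-1)\arcsin\sqrt{\lambda/L}\,\big)}{\sinh((2j-1)\omega)} .$$

By (2.1), $\int\lambda(1+\lambda)^{-1}d\mu=D-E$. Hence $E\sinh^2((2j-1)\omega)\le D-E$. Now (iii) follows from $\|s\|^2\le(1+L)E$ and $\cosh^2\omega=1+1/L$. □

## 3 Inconsistent case

Let $r^*$ be the orthogonal projection of $-b$ onto $\ker A^*$. Every residual $r=Ax-b$ satisfies $\|r\|^2=\|r-r^*\|^2+\|r^*\|^2$, and the least squares solutions are the solutions of $Ax-b=r^*$.

Such solutions exist whenever $A$ has closed range, in particular for matrices. When they exist, $x^*$ denotes the one nearest to the starting point $x^0$, so $x^0-x^*\perp\ker A$. We then put $p^*=(x^*,r^*)$.

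### 3.1 The exact alternating scheme

As in [10], consider the sets

$$\mathcal P=\{(x,r):Ax-r=b\},\qquad\mathcal Q=X\times\{0\}.$$

Exact projection onto $\mathcal P$ and then onto $\mathcal Q$ gives

$$\hat x^0=x^0,\qquad\hat x^{k+1}=T(\hat x^k+A^*b).$$

By the spectral theorem, $T^k\to0$ strongly on $(\ker A)^\perp$, and $A\hat x^k-b=M^{-k}(Ax^0-b)\to r^*$. If $x^*$ exists, then

$$\hat x^k-x^*=T^k(x^0-x^*)\to0. \tag{3.1}$$

These facts are a special case of the theory of alternating projections for two affine sets [1].

### 3.2 The incomplete alternating scheme

**Algorithm 2** *(ALACCIM [10])*

- **Initialization:** Choose $x^0\in X$ and $\gamma>0$.
- **Iterative Step:** Put $r^k=Ax^k-b$ and $p^k=(x^k,r^k)$. Run Algorithm 1 with $x=x^k$ up to the first $j\ge1$ for which
$$\|s^j\|^2\le\gamma\,(\|r^k\|^2-\mathcal S_j). \tag{3.2}$$
Let $x^{k+1}$ be the first component of $y^j$.

We denote the accepted values of $s$ and $D$ by $s_k$ and $D_k$. If $A^*r^k=0$, the problem is solved, and we put $x^{k+1}=x^k$, $s_k=0$, $D_k=0$. Otherwise (2.1) bounds $D$ away from zero, so (3.2) is eventually met. In both cases

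$$x^{k+1}=x^k-A^*M^{-1}(r^k-s_k)=T(x^k+A^*b+A^*s_k). \tag{3.3}$$

**Remark 2** For equal weights, Lemma 2(iii) and $\omega\ge\tanh\omega=(1+L)^{-1/2}$ show that every outer iteration takes at most

$$J=\max\Big\{1,\Big\lceil\frac12+\frac{\sqrt{1+L}}4\ln\frac{4(1+L)}\gamma\Big\rceil\Big\}$$

sweeps. This does not depend on $k$, although the inner iteration always starts at distance at least $\|r^*\|$ from $\mathcal P$.

**Definition 1** *We distinguish two sets of hypotheses.*

*(A) The weights are arbitrary, $0<\gamma<1$, and $\delta=1-\gamma$.*

*(E) The weights are equal, $0<\gamma<1+2/L$, and $\delta$ is any number with*

$$0<\delta\le\min\Big\{1,\frac{2+L-\gamma L}{1+L}\Big\}.$$

When $\gamma<1$, one may take $\delta=1-\gamma$ in (E) as well. From now on $F_k=\|r^k-r^*\|^2$ and, when $x^*$ exists, $e^k=x^k-x^*$. By (3.3), $e^k\perp\ker A$.

**Lemma 3** *Under (A) or (E), $\|r^{k+1}\|^2\le\|r^k\|^2-\delta D_k$. Consequently $\sum_k\|s_k\|^2\le\gamma F_0/\delta$.*

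**Proof.** We may assume $A^*r^k\ne0$. In the notation of Lemma 1, $r^{k+1}=u+s$ with $s\perp u$, and $\|r^k\|^2=D+\|u\|^2+\|A^*u\|^2$. Therefore

$$\|r^k\|^2-\|r^{k+1}\|^2=D-\|s\|^2+\|A^*u\|^2. \tag{3.4}$$

With (3.2), this settles case (A).

For equal weights $r\in\mathcal U_j$, so $s\perp r-u$. Since $AA^*u=(r-u)-s$, identity (2.1) gives

$$D+\|s\|^2=\|A^*u\|^2+\|AA^*u\|^2\le(1+L)\|A^*u\|^2 .$$

Thus (3.4) is at least $((2+L)D-L\|s\|^2)/(1+L)\ge\delta D$. Summation over $k$ gives the last assertion. □

**Theorem 1** *Assume (A) or (E).*

*(i) $\|x^k-\hat x^k\|\to0$ and $r^k\to r^*$.*

*(ii) If a least squares solution exists, then $x^k\to x^*$ in norm and $F_k=o(1/k)$. Otherwise $\|x^k\|\to\infty$.*

*(iii) If $A$ has closed range and $\gamma<1$, then $\|x^k-x^*\|=O(\bar\kappa^k)$, where $\bar\kappa<1$ is the maximum over the nonzero spectrum of $H$ of*

$$\kappa(\lambda)=\frac{1+\lambda\chi(\lambda)}{1+\lambda},\qquad\text{with }\ \chi(\lambda)=\sqrt{\frac{\gamma\lambda}{1-\gamma+\lambda}} .$$

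**Proof.** If $v^+=T(v+A^*s)$, then $v=v^++A^*(Av^+-s)$. Hence

$$\|v\|^2\ge\|v^+\|^2+2\langle Av^+,Av^+-s\rangle\ge\|v^+\|^2+\|Av^+\|^2-\|s\|^2. \tag{3.5}$$

Fix $N$, and for $k\ge N$ put $v^k=x^k-\hat x^k-T^{k-N}(x^N-\hat x^N)$. Then $v^N=0$ and $v^{k+1}=T(v^k+A^*s_k)$, so $\|v^k\|^2\le\sum_{i\ge N}\|s_i\|^2$. Since $x^N-\hat x^N\perp\ker A$, we obtain

$$\limsup_k\|x^k-\hat x^k\|^2\le\sum_{i\ge N}\|s_i\|^2 .$$

Letting $N\to\infty$ proves (i).

If $x^*$ exists, convergence follows from (i) and (3.1). Applying (3.5) to $e^{k+1}=T(e^k+A^*s_k)$ gives $\sum_{k\ge1}F_k\le\|e^0\|^2+\gamma F_0/\delta$. As $F_k$ is nonincreasing, $kF_k\to0$. Conversely, a bounded subsequence of $\{x^k\}$ has a weak cluster point, which is a least squares solution by (i). This proves (ii).

For (iii) we work on the range of $A$. Put $f^k=r^k-r^*$, and let $s'$ be the component of $s_k$ in that range. Then $f^{k+1}=M^{-1}(f^k+AA^*s')$. Insert (2.1) in (3.2) and discard the nonnegative term $(1-\gamma)\|s_k-s'\|^2$. This gives

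$$\langle(I-M^{-1})\chi(AA^*)^{-2}s',s'\rangle\le\langle(I-M^{-1})f^k,f^k\rangle. \tag{3.6}$$

For scalars $f,s$ we have the identity

$$\frac1{\kappa\chi}\Big(\frac{f+\lambda s}{1+\lambda}\Big)^2=\frac\kappa\chi f^2+\frac\lambda{1+\lambda}\Big(\frac{s^2}{\chi^2}-f^2\Big)-\frac{\lambda(\chi f-s)^2}{\kappa\chi^2(1+\lambda)^2}.$$

By the functional calculus it also holds for the corresponding quadratic forms in $f^k$ and $s'$. In view of (3.6), the form $\langle(\kappa\chi)(AA^*)^{-1}f^k,f^k\rangle$ is multiplied by at most $\bar\kappa^2$ at each step. Because the range is closed, this form is equivalent to $\|e^k\|^2$. □

### 3.3 Comparison with exact projections

Put $\rho_k=D_k/\|r^k\|^2\in[0,1]$, with $\rho_k=0$ if $r^k=0$, and define

$$h_k=1-\log_2(1+\rho_k)\in[0,1].$$

The next lemma says that the $k$th incomplete step is worth a fraction $h_k$ of an exact step, up to an error which later exact steps would damp geometrically.

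**Lemma 4** *Assume (E) and that a least squares solution exists. For every $k$ and every real $\tau\ge0$,*

$$\|T^\tau e^{k+1}\|^2\le\|T^{\tau+h_k}e^k\|^2+4^{-\tau}D_k. \tag{3.7}$$

**Proof.** We may assume $e^k\ne0$. We drop the index $k$ from $\rho_k,h_k,D_k,s_k$ and use Lemma 2 with $r=r^k$.

Let $\nu$ be the spectral measure of $H$ at $e^k$. It is carried by $(0,L]$, and $d\mu=\lambda\,d\nu$ on that interval because $r=r^*+Ae^k$. Since $A^*s=HR(H)e^k$, formula (3.3) gives

$$e^{k+1}=T\big(I+HR(H)\big)e^k. \tag{3.8}$$

With $\phi(\lambda)=(1+\lambda)^{-2\tau-2}$, the left side of (3.7) is therefore $\int\phi\,(1+\lambda R)^2d\nu$.

Let $P$ be the polynomial of degree at most $j-2$ that interpolates $\psi(\lambda)=\phi(\lambda)/\lambda$ at the positive points $\theta_2,\dots,\theta_j$. If $j=1$, take $P=0$. Orthogonality gives $\int\lambda^2PR\,d\nu=\int\lambda PR\,d\mu=0$. Hence, with $g=\phi-\lambda P$,

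$$\|T^\tau e^{k+1}\|^2=\int\Phi\,d\nu,\qquad\Phi=\phi+2\lambda Rg+\lambda^2R^2\phi. \tag{3.9}$$

We need two properties of $g$. The functions $\phi$, $1/\lambda$ and $\psi$ are completely monotone on $(0,\infty)$, so their divided differences of order $i$ have sign $(-1)^i$. For $\lambda\le\theta_1$, every term in Newton's form of $P(\lambda)$ is then nonnegative. Thus

$$g(\lambda)\le\phi(\lambda)\qquad(0<\lambda\le\theta_1). \tag{3.10}$$

Next, put $U(\lambda)=\prod_{i=2}^j(\theta_i-\lambda)/(1+\theta_i)$. The interpolation remainder formula gives $g=cU$, where

$$c(\lambda)=\lambda\,(-1)^{j-1}\psi[\lambda,\theta_2,\dots,\theta_j]\prod_{i=2}^j(1+\theta_i).$$

Expand this divided difference of the product $\phi\cdot(1/\lambda)$ by Leibniz's rule. All terms have sign $(-1)^{j-1}$, and the first has modulus $\phi(\lambda)/(\lambda\theta_2\cdots\theta_j)$. Consequently

$$c(\lambda)\ge\phi(\lambda)\qquad(\lambda>0). \tag{3.11}$$

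We now claim that on $(0,L]$

$$\Phi(\lambda)\le(1+\lambda)^{-2\tau-2h}+4^{-\tau-1}\lambda\,\big(2\rho+R(\lambda)^2\big). \tag{3.12}$$

Note that $\phi\le(1+\lambda)^{-2\tau-2h}$ everywhere, and that $\phi\le\lambda\phi\le4^{-\tau-1}$ for $\lambda\ge1$.

*Case $\lambda>\theta_1$.* Here $R=-\beta U$ with $\beta=(\lambda-\theta_1)/(1+\theta_1)\in(0,\lambda]$. By (3.11), $\lambda Rg=-\lambda\beta cU^2\le-\phi R^2$. Thus $\Phi\le\phi+(\lambda^2-2)\phi R^2$. The last term is nonpositive for $\lambda\le1$ and at most $4^{-\tau-1}\lambda R^2$ for $\lambda>1$.

*Case $\lambda\le\theta_1$.* Here $0\le R\le\theta_1/(1+\theta_1)\le\rho$ by Lemma 2(ii), and (3.10) gives $\Phi\le\phi\,(1+\lambda R)^2$. If $\lambda>1$, expanding the square gives (3.12). If $\lambda\le1$, then $1+\rho\lambda\le(1+\lambda)^{1-h}$, because the right side is concave and the two sides agree at $0$ and $1$. So $\Phi\le(1+\lambda)^{-2\tau-2h}$.

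This proves (3.12). Integration yields

$$\|T^\tau e^{k+1}\|^2\le\|T^{\tau+h}e^k\|^2+4^{-\tau-1}\big(2\rho\|r\|^2+\|s\|^2\big).$$

Finally $\rho\|r\|^2=D$, and $\|s\|^2\le\min\{\gamma,L\}D\le2D$ by (3.2), Lemma 2(iii) and (E). □

**Theorem 2** *Assume (E) and that a least squares solution exists. Let $0<\varepsilon\le1$. For every $k$ with $r^k\ne0$ and every integer $N$ with*

$$0\le N\le k-\frac3\delta\ln\frac{\|r^0\|}{\|r^k\|},$$

*the iterates of ALACCIM satisfy*

$$\|p^k-p^*\|^2\le(1+\varepsilon)\,\|\hat x^N-x^*\|^2+\frac2\delta\exp\Big(-\frac{\varepsilon\delta^2N}{16}\Big)\|p^0-p^*\|^2. \tag{3.13}$$

**Proof.** Put $t_0=0$ and $t_{i+1}=t_i+h_i$. By Lemma 3, for $i<k$,

$$1-h_i\le\frac{\rho_i}{\ln2}\le\frac1{\delta\ln2}\Big(1-\frac{\|r^{i+1}\|^2}{\|r^i\|^2}\Big)\le\frac3\delta\ln\frac{\|r^i\|}{\|r^{i+1}\|}.$$

Hence $t_k\ge N$.

Define $\hat E(t)=\|T^te^0\|^2$ and $Z_i=\sum_{l<i}4^{-(t_i-t_{l+1})}D_l$. Apply Lemma 4 at each step $l<i$ with $\tau=t_i-t_{l+1}$. The inequalities telescope to

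$$\|e^i\|^2\le\hat E(t_i)+Z_i. \tag{3.14}$$

It remains to control $Z_i$. Put $a=\varepsilon\delta/4$ and $\eta=\varepsilon\delta^2/16$, so that $a^2=\varepsilon\eta$. For $\lambda\ge0$ we have $a\lambda\le\lambda^2/(1+\lambda)+a^2$, because the quadratic $(1-a)\lambda^2-a(1-a)\lambda+a^2$ has negative discriminant. Integrate against the spectral measure of $H$ at $e^i$, and use (2.1) and (3.14):

$$aF_i\le D_i+a^2\big(\hat E(t_i)+Z_i\big). \tag{3.15}$$

Let $V_i=Z_i+2F_i/\delta$. We have $Z_{i+1}=4^{-h_i}Z_i+D_i$ and $F_{i+1}\le F_i-\delta D_i$, while $4^{-h}\le1-3h/4$ on $[0,1]$. Using $D_i\ge h_iD_i$ and then (3.15), we find

$$\begin{aligned}V_{i+1}&\le\big(1-\tfrac34h_i\big)Z_i+\tfrac2\delta F_i-h_iD_i\\&\le\big(1-(\tfrac34-a^2)h_i\big)Z_i+(1-2\eta h_i)\tfrac2\delta F_i+a^2h_i\hat E(t_i)\\&\le(1-2\eta h_i)V_i+\varepsilon\eta h_i\hat E(t_i).\end{aligned}$$

The function $t\mapsto\exp(\eta t)\hat E(t)$ is a positive mixture of exponentials, hence convex. On $[0,t_k]$ it is therefore at most $K=\hat E(0)+\exp(\eta t_k)\hat E(t_k)$. So for $i<k$ the numbers $v_i=\exp(\eta t_i)V_i$ satisfy

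$$v_{i+1}\le\exp(\eta h_i)\big[(1-2\eta h_i)v_i+\eta h_i\,\varepsilon K\big]\le\max\{v_i,\varepsilon K\},$$

where we used $(1-z)\exp z\le1$. Thus $v_k\le V_0+\varepsilon K$. Together with (3.14), this gives

$$\|p^k-p^*\|^2\le\hat E(t_k)+V_k\le(1+\varepsilon)\hat E(t_k)+\exp(-\eta t_k)\Big(\frac2\delta F_0+\varepsilon\|e^0\|^2\Big).$$

The right side does not decrease when $t_k$ is replaced by $N$. Since $\hat E(N)=\|\hat x^N-x^*\|^2$ and $\varepsilon\le2/\delta$, (3.13) follows. □

**Corollary 1** *Assume (E), that a least squares solution exists, and that $r^*\ne0$. Put $\ell=\lceil(3/\delta)\ln(\|r^0\|/\|r^*\|)\rceil$.*

*(i) Inequality (3.13) holds with $N=k-\ell$ for all $k\ge\ell$.*

*(ii) If exact projections converge sublinearly, that is, $\|\hat x^k-x^*\|^{1/k}\to1$, then*

$$\limsup_{k\to\infty}\frac{\|x^k-x^*\|}{\|\hat x^k-x^*\|}\le1 .$$

*(iii) If $x^0-x^*$ lies in the range of $H^\alpha$ for some $\alpha>0$, then $\|x^k-x^*\|=O(k^{-\alpha})$.*

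*(iv) Let $A$ be a matrix whose smallest positive singular value $\sigma$ satisfies $\sigma^2\le\delta^2/32$, and let $v$ be a corresponding unit right singular vector. Then for $k\ge\ell$*

$$(1-\sigma^2)^k|\langle e^0,v\rangle|\le\|x^k-x^*\|\le\frac2{\sqrt\delta}\,(1+\sigma^2)^{-(k-\ell)}\|p^0-p^*\| .$$

**Proof.** Part (i) follows from $\|r^k\|\ge\|r^*\|$.

By the Cauchy–Schwarz inequality, $\hat E(k+1)/\hat E(k)$ is nondecreasing. In the situation of (ii) its limit is $1$. Hence $\hat E(k-\ell)/\hat E(k)\to1$, and the last term of (3.13) is $o(\hat E(k))$. Since $\varepsilon$ is arbitrary, (ii) follows.

Part (iii) follows from (i) and $\sup_{0\le\lambda\le L}\lambda^\alpha(1+\lambda)^{-k}=O(k^{-\alpha})$.

For the upper bound in (iv), take $\varepsilon=1$ and note that $\exp(-\delta^2/16)\le(1+\sigma^2)^{-2}$. For the lower bound, if $0\le\lambda\le1$ then each factor of $R(\lambda)$ lies in $[-\lambda,1]$, so $R(\lambda)\ge-\lambda$. By (3.8), each step multiplies $\langle e^k,v\rangle$ by at least $(1-\sigma^4)/(1+\sigma^2)=1-\sigma^2$. □

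## 4 Sharpness of the results

The weights are equal in all the examples. Put $\theta=\|A^*r\|^2/\|r\|^2$. The first sweep gives $u=r/(1+\theta)$. If $\mu$ is carried by two points $\lambda_1<\lambda_2$, then for this sweep

$$\frac{\|s\|^2}{D}=\frac{(\theta-\lambda_1)(\lambda_2-\theta)}{\theta(1+\theta)}. \tag{4.1}$$

If the sweep is accepted, the error is multiplied by $I-H/(1+\theta)$.

### 4.1 Examples

**Proposition 1** *Let (1.1) be any inconsistent matrix system with $\|A\|^2>2$. ALACCIM with equal weights and tolerance $\gamma>0$ converges from every starting point if and only if $\gamma<1+2/\|A\|^2$.*

**Proof.** Sufficiency is Theorem 1. For necessity, take a least squares solution $x^*$ and a unit vector $v$ with $Hv=Lv$. Let $x^0=x^*+tv$. Then $\theta=L^2t^2/(\|r^*\|^2+Lt^2)$, and we can choose $t\neq0$ so that $\theta=L/2-1$.

With $\lambda_1=0$ and $\lambda_2=L$, the ratio (4.1) equals $1+2/L$. If $\gamma\ge1+2/L$, the first sweep is accepted and $x^1=x^*-tv$. The iterates then alternate between these two points. □

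The condition $\|A\|^2>2$ holds, for instance, for every $m\times n$ matrix with normalized rows and $m>2n$.

**Example 1 (the logarithmic delay is needed).** Fix $0<\gamma<1$, $\delta=1-\gamma$ and $0<\varepsilon\le1$. For small $\lambda_1>0$ put

$$\theta=(1+\gamma/2)\lambda_1,\qquad\lambda_2=2+2\theta-\lambda_1,\qquad A=\operatorname{diag}(\sqrt{\lambda_1},\sqrt{\lambda_2}),\qquad b=0.$$

Choose $x^0$ with $\|A^*r^0\|^2/\|r^0\|^2=\theta$. The ratio (4.1) is less than $\gamma$, so the first sweep is accepted. It multiplies the two components of the error by $\xi$ and $-\xi$, where $\xi=1-\lambda_1/(1+\theta)$. Thus $\theta$ is reproduced at every step, and

$$\|e^k\|=\xi^k\|e^0\|,\qquad\ln(\|r^0\|/\|r^k\|)=k\ln(1/\xi).$$

Now $\xi>1/(1+\lambda_1)$, and $\xi^2>\exp(-\varepsilon\delta^2/16)$ when $\lambda_1$ is small. So (3.13) fails for large $k$ if $N=k-o(k)$. The delay in Theorem 2 therefore cannot be replaced by $o(\ln(\|r^0\|/\|r^k\|))$. Appending an equation $0=\beta$ with small $\beta\ne0$ makes the system inconsistent and changes any given number of iterates arbitrarily little.

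**Example 2 (the number of sweeps).** Let $A$ be the $(n+1)\times n$ lower bidiagonal matrix with $A_{11}=t\in(0,c]$ and all other entries on its two diagonals equal to $c$. Then $\|A\|\le2c$, and $\|A\|\to2c$ as $n\to\infty$. Take $x^0=0$ and let $-b$ be the first coordinate vector.

For $j<n$, the space $\mathcal U_j$ is spanned by the first $j$ coordinate vectors. Let $M_j$ be the leading $j\times j$ block of the tridiagonal matrix $M$. Put $\sinh\zeta=1/(2c)$ and $\Delta_i=c^{2i}\sinh(2(i+1)\zeta)/\sinh2\zeta$. Expansion of the determinant and Cramer's rule give

$$\det M_j=\Delta_{j-1}+t^2(\Delta_{j-1}-c^2\Delta_{j-2}),\qquad\|s\|=\frac{tc^{2j-1}}{\det M_j},\qquad D=1-\frac{\Delta_{j-1}}{\det M_j}.$$

Hence

$$\lim_{t\to0}\frac{\|s\|^2}D=\frac{c\cosh^2\zeta}{\sinh(2j\zeta)\cosh((2j-1)\zeta)}>4c\exp(-2j/c).$$

For large $n$ and small $t$, the test (3.2) thus rejects every $j\le(c/2)\ln(4c/\gamma)$. For fixed $\gamma$ and $\|A\|\to\infty$, the bound $J$ of Remark 2 is within a factor $2+o(1)$ of the worst case.

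### 4.2 Conclusions

With equal weights and $0<\gamma<1+2/\|A\|^2$, a bounded number of ACCIM sweeps can replace each exact projection. On an inconsistent system having a least squares solution, the price is a fixed delay, together with the factor $1+\varepsilon$ and the geometric term in (3.13). The examples show that the range of $\gamma$ (for $\|A\|^2>2$), the order of the delay and the order of the number of sweeps cannot be improved. The numerical constants in Theorem 2 have not been optimized.

For unequal positive weights, such as those of the variant ALACCAV in [10], Theorem 1 applies with $0<\gamma<1$. We do not claim Theorem 2 or the bound $J$ in that case. All results assume exact arithmetic. They compare ALACCIM with exact alternating projections, and assert no advantage over unrestarted Krylov methods such as LSQR [7].

## References

[1] H. H. Bauschke and J. M. Borwein, Dykstra's alternating projection algorithm for two sets, *J. Approx. Theory* **79** (1994) 418–443.

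[2] E. J. Craig, The N-step iteration procedures, *J. Math. and Phys.* **34** (1955) 64–73.

[3] D. Drusvyatskiy and A. S. Lewis, Inexact alternating projections on nonconvex sets, arXiv:1811.01298, 2018.

[4] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, Princeton, 2010.

[5] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow, 1995.

[6] A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, *Found. Comput. Math.* **9** (2009) 485–513.

[7] C. C. Paige and M. A. Saunders, LSQR: An algorithm for sparse linear equations and sparse least squares, *ACM Trans. Math. Software* **8** (1982) 43–71.

[8] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* **14** (1976) 877–898.

[9] M. A. Saunders, Solution of sparse rectangular systems using LSQR and CRAIG, *BIT* **35** (1995) 588–604.

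[10] H. D. Scolnik, N. Echebest, M. T. Guardarucci and M. C. Vacchino, Parallel projected aggregation methods for solving large inconsistent systems, July 2003.

[11] H. D. Scolnik, N. Echebest, M. T. Guardarucci and M. C. Vacchino, Incomplete oblique projections for solving large inconsistent linear systems, *Math. Program.* **111** (2008) 273–300.

[12] H. D. Scolnik, N. Echebest and M. T. Guardarucci, Extensions of incomplete oblique projections method for solving rank-deficient least-squares problems, *J. Ind. Manag. Optim.* **5** (2009) 175–191.

[13] H. D. Scolnik, N. Echebest and M. T. Guardarucci, On the incomplete oblique projections method for solving box constrained least squares problems, *Optimization Online*, preprint 4025, 2013.

[14] M. V. Solodov and B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.* **6** (1999) 59–70.

[15] N. Yudin and A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.
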